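\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{Optimal designs for comparing regression curves -- dependence locks the sample sizes at rational ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two regression curves are to be compared from observations that are correlated over time and between the groups. Each group has its own time points and its own cost per observation, and we ask how a large budget should be divided. For independent groups the optimal ratio of the sample sizes is proportional to the cube root of the cost ratio. We prove that every nonzero correlation replaces this smooth rule by a staircase. If the groups have the same regression functions, the limiting optimal ratio is rational and locally constant for all cost ratios outside a set of Hausdorff dimension zero. For positive correlation it is a step function. For negative correlation it is, on an explicit range of costs, a complete devil's staircase: it is continuous and has a plateau at every rational value. For arbitrary regression functions and the maximal variance criterion we obtain a corresponding result for the ratio of the two design densities. Two examples illustrate the results.
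\end{abstract}

\section{Introduction}

How to divide a sample between two groups is one of the oldest questions of experimental design. For independent observations it is answered by convex optimization (see Pukelsheim, 2006), and the optimal proportions typically vary smoothly with the variances and the costs. For observations that are correlated over time the design problem is not convex, and much of the theory is asymptotic. Sacks and Ylvisaker (1966, 1968) showed that for a single process it suffices to sample at the quantiles of a suitable density; see also Ritter (1996). Dette, Pepelyshev and Zhigljavsky (2016) and Dette, Konstantinou and Zhigljavsky (2017) obtained efficient designs by discretizing the best linear unbiased estimator (BLUE) of a continuous time model.

Designs for the comparison of two curves were studied by Dette and Schorning (2016). They minimize a norm of the variance of the estimated difference, which governs the width of a confidence band. Dette, Schorning and Konstantinou (2017) allowed for dependence within each group. The closest work to ours is Schorning and Dette (2021), where the groups are also correlated with each other. There both groups are observed at the same time points, so the question of allocation does not arise. Whether dependent responses should be observed at the same sites has been discussed in geostatistics, for example by Li and Zimmerman (2015) and Chen, Fan and Wang (2026).

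In this paper we drop the restriction to common time points and determine how the optimal allocation depends on the costs. Correlation between the groups makes the error depend on the position of one set of time points relative to the other. This effect is of the same order as the whole discretization error, so design densities alone no longer determine the efficiency. We show that it forces the sample sizes into a rational ratio, however weak the correlation is. Under positive correlation only finitely many ratios occur on a compact range of costs. Under moderate negative correlation every rational ratio in an interval is optimal for a whole interval of costs. The irrational ratios occur as well, but only for a set of costs of dimension zero.

Staircases of the second kind are known from models of crystals (Bak and Bruinsma, 1982; Aubry, 1983), from twist maps (Mather, 1990; Shi and Xue, 2026) and from ergodic optimization (Bousch, 2000). Dance and Silander (2019) found related patterns in the optimal observation of one time series on a fixed grid. In these problems a lattice, a periodic potential or a discrete dynamical system is given in advance. Here all time points move freely, and we do not see how to apply those results. We borrow three ideas from this literature: the Bellman equation for ground states (Chou and Griffiths, 1986), the uncrossing of minimizers, and the approximation of balanced orbits by periodic ones. They become applicable through an exact reduction of the design problem to walks on the real line and a threshold property of the optimal walks.

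Section 2 introduces the design problem and states the main result. In Section 3 we analyze a limiting problem, first for positive and then for negative correlation. Section 4 transfers the results to the design problem and treats general regression functions. Section 5 contains two examples.

\section{Two dependent groups with separate time points}

Let $0<a<b$ and consider the model
\begin{equation}\label{model}
Y_i(t)=F_i^\top(t)\theta+\eta_i(t),\qquad t\in[a,b],\quad i=1,2 .
\end{equation}
The error $\eta=(\eta_1,\eta_2)^\top$ is a centered Gaussian process with known covariance
\[
\mathrm{Cov}(\eta(s),\eta(t))=\min(s,t)\,\Sigma,\qquad
\Sigma=\begin{pmatrix}\sigma_1^2&\varrho\sigma_1\sigma_2\\ \varrho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix},
\]
where $\sigma_1,\sigma_2>0$ and $|\varrho|<1$. We assume that $F=(F_1,F_2)$ is twice continuously differentiable and that the information matrix of the full trajectory,
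\[
M=\int_a^b\dot F(t)\Sigma^{-1}\dot F^\top(t)\,dt+\frac1aF(a)\Sigma^{-1}F^\top(a),
\]
is non-singular. Our main case is that of two curves with the same regression functions and separate parameters,
\begin{equation}\label{same}
F_1^\top=(f^\top,0),\qquad F_2^\top=(0,f^\top).
\end{equation}
Then $M=\Sigma^{-1}\otimes M_0$ with $M_0=\int_a^b\dot f\dot f^\top dt+f(a)f^\top(a)/a$.

A design $T=(T_1,T_2)$ consists of two finite subsets of $[a,b]$, each containing $a$ and $b$. Group $i$ is observed on $T_i$ at a cost $c_i>0$ per observation. Let $M(T)$ be the information matrix of $T$ and put $D=F_1-F_2$. The variances of the BLUE of the difference $D^\top(t)\theta$, based on $T$ and on the full trajectory, are
\[
h_T(t)=D^\top(t)M(T)^{-1}D(t),\qquad h(t)=D^\top(t)M^{-1}D(t).
\]
For fixed $1\le p\le\infty$ we minimize the $L_p$-norm of $h_T$, or equivalently the excess
\[
\Delta(T)=\|h_T\|_p-\|h\|_p ,
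\]
which is set to $\infty$ if $M(T)$ is singular. Let $\Delta_N$ be its infimum subject to $c_1|T_1|+c_2|T_2|\le N$. A sequence of designs satisfying this constraint is \emph{asymptotically optimal} if $\Delta(T)/\Delta_N\to1$ as $N\to\infty$.

For $p<\infty$ let $\mathcal N$ consist of the single measure $(h/\|h\|_p)^{p-1}dt$. For $p=\infty$ let it consist of all probability measures on the set of maximizers of $h$. Under \eqref{same} we put
\[
w_\nu(u)=\int\big(\ddot f^\top(u)M_0^{-1}f(t)\big)^2\nu(dt),\qquad
\kappa=\max_{\nu\in\mathcal N}\int_a^bw_\nu^{1/3}(u)\,du .
\]
For $p<\infty$ we have $\kappa>0$ unless $f$ is affine.

The optimal allocation is determined by a problem that involves neither $f$ nor $p$. Let $\one=(1,1)^\top$ and
\[
Q(e)=\sigma_1^2e_1^2-2\varrho\sigma_1\sigma_2e_1e_2+\sigma_2^2e_2^2 .
\]
For a pair $n=(n_1,n_2)^\top$ of positive integers and $c=(c_1,c_2)^\top$ define
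\begin{equation}\label{Gamma}
E(n)=\inf_z\int_0^1Q\big(t\one-z(t)\big)\,dt,\qquad \Gamma(c)=\inf_n\ c^\top n\,\sqrt{E(n)},
\end{equation}
where $z=(z_1,z_2)^\top$ and $z_i$ is a step function with at most $n_i$ pieces. For $\varrho=0$ we have $12E(n)=\sigma_1^2/n_1^2+\sigma_2^2/n_2^2$, and $\Gamma$ equals
\[
\Gamma_{\rm ind}(c)=\big\{(c_1\sigma_1)^{2/3}+(c_2\sigma_2)^{2/3}\big\}^{3/2}\big/\sqrt{12}.
\]
In general $1-|\varrho|\le\Gamma^2/\Gamma_{\rm ind}^2\le1+|\varrho|$. The function $\Gamma$ is concave, homogeneous of degree one and unbounded in each argument, hence strictly increasing in each argument. We write $\Gamma(\gamma)=\Gamma(\gamma,1)$ and define, with the right derivative,
\begin{equation}\label{R}
R(\gamma)=\frac{\Gamma(\gamma)-\gamma\Gamma'(\gamma)}{\Gamma'(\gamma)},\qquad\gamma>0 .
\end{equation}
This function is positive and nondecreasing. For $\varrho=0$ it is $(\gamma\sigma_2^2/\sigma_1^2)^{1/3}$.

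\begin{theorem}\label{main}
Assume \eqref{same} and $\kappa>0$. Then $N^2\Delta_N\to\kappa^3\Gamma^2(c)$. If $R$ is continuous at $\gamma=c_1/c_2$, every asymptotically optimal sequence of designs satisfies
\[
|T_2|/|T_1|\longrightarrow R(\gamma).
\]
The function $R$ has the following properties.
\begin{enumerate}
\item[(a)] If $\varrho\ne0$, then $R$ is rational and locally constant outside a closed subset of $(0,\infty)$ of Hausdorff dimension zero.
\item[(b)] If $\varrho>0$, then on every compact subset of $(0,\infty)$ the function $R$ takes finitely many values, all rational.
\item[(c)] If $\varrho<0$, then $R$ is continuous on the interval
\[
J=\Big\{\gamma>0:\ \max\Big(\frac{\gamma\sigma_1}{\sigma_2},\frac{\sigma_2}{\gamma\sigma_1}\Big)^{2/3}<\frac{5\varrho^{-2}-8}{3}\Big\},
\]
and each rational value that it takes in $J$ is taken on an interval of positive length.
\end{enumerate}
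\end{theorem}

The interval $J$ is nonempty if $\varrho^2<5/11$. As $\varrho\to0$ it exhausts $(0,\infty)$, and by concavity $R$ tends to the cube root rule. Thus for every sufficiently weak negative correlation $R$ is a non-constant continuous function on $J$ that increases only on a set of dimension zero. Example \ref{exneg} shows that this is also the case for $\varrho=-1/2$ and equal variances. Parts (a)--(c) are proved in Section 3 and the two limits in Section 4.1.

\section{The limiting problem}

\subsection{Blocks}

Write $e(t)=t\one-z(t)$. The infimum defining $E(n)$ is attained. Indeed, along a subsequence of a minimizing sequence the jump points converge, and the values stay bounded on all pieces whose length does not tend to zero. On an interval of length $L$ the corresponding minimum is $L^3E(n)$.

A \emph{block of type} $n$ is a minimizer for $E(n)$ such that $z_i$ has exactly $n_i-1$ nonzero jumps and $z_1,z_2$ have no common jump point.

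\begin{lemma}\label{block}
The infimum defining $\Gamma(c)$ may be restricted to the types of blocks. A block of type $n$ satisfies $Q(e(0))=Q(e(1))=3E(n)$.
\end{lemma}

\pf Let $G$ be the restricted infimum. We prove $E(n)\ge G^2/(c^\top n)^2$ by induction on $n_1+n_2$. If a minimizer is a block, or has fewer pieces than allowed, this is clear. Otherwise it has a common jump point $x$, which splits $n$ into $n'+n''$. The induction hypothesis and H\"older's inequality give
\[
E(n)\ge G^2\Big\{\frac{x^3}{(c^\top n')^2}+\frac{(1-x)^3}{(c^\top n'')^2}\Big\}\ge\frac{G^2}{(c^\top n)^2}.
\]
For the second claim continue $z$ as a constant beyond $1$. The function $x\mapsto\int_0^xQ(e)\,dt-x^3E(n)$ is nonnegative and vanishes at $1$, so its derivative vanishes there. The left end is treated in the same way. \eop

If near some $\gamma$ the infimum in \eqref{Gamma} can be restricted to finitely many $n$, then $\Gamma$ is piecewise affine there, and $R$ is a step function with values $n_2/n_1$.

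\subsection{Positive correlation}

Under positive correlation an accurate optimal pattern must contain a common time point.

\begin{theorem}\label{pos}
If $\varrho>0$, the type $n$ of every block satisfies
\[
12E(n)\ge\varrho^2(1-\varrho^2)\min(\sigma_1^2,\sigma_2^2).
\]
Consequently part (b) of Theorem \ref{main} holds, and so does part (a) for $\varrho>0$.
\end{theorem}

\pf Assume $\sigma_1\le\sigma_2$, and let $S=1-e_2(1)+e_2(0)$ be the sum of the jumps of $z_2$. Add $x$ to all values of $z_2$ and $\xi$ to all its jump points. For small $\xi$ no jump point of $z_1$ is crossed, so $\int_0^1Q(e)\,dt$ is a polynomial in $(x,\xi)$ near the origin. Its second derivative in $x$ is $2\sigma_2^2$. A jump of height $d$ contributes
\[
2d\,(\sigma_2^2e_2-\varrho\sigma_1\sigma_2e_1)+\sigma_2^2d^2
\]
to its derivative in $\xi$, where $e$ is evaluated just after the jump. Hence the Hessian is
\[
2\begin{pmatrix}\sigma_2^2&-\sigma_2^2S\\-\sigma_2^2S&(\sigma_2^2-\varrho\sigma_1\sigma_2)S\end{pmatrix}.
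\]
It is nonnegative in the direction $(S,1)$, that is,
\begin{equation}\label{hess}
\sigma_2^2S^2\le(\sigma_2^2-\varrho\sigma_1\sigma_2)S .
\end{equation}
Therefore $e_2(1)-e_2(0)=1-S\ge\varrho\sigma_1/\sigma_2$. On the other hand $Q(e)\ge(1-\varrho^2)\sigma_2^2e_2^2$, so Lemma \ref{block} gives $\sigma_2|e_2|\le\{3E(n)/(1-\varrho^2)\}^{1/2}$ at both ends. This proves the inequality. It follows that for $\gamma$ in a compact set only finitely many types satisfy $(\gamma n_1+n_2)\sqrt{E(n)}\le\Gamma(\gamma)+1$. \eop

\subsection{Negative correlation: from step functions to walks}

For the rest of Section 3 let $\varrho<0$. Put $\beta=-\varrho\sigma_1\sigma_2>0$, $\alpha_i=\sigma_i^2+\beta$ and
\[
A_i=\frac{\sigma_i^4}{12\alpha_i},\qquad C=\frac{\beta\det\Sigma}{3\alpha_1\alpha_2}>0 .
\]
A \emph{walk} is a sequence of real numbers $y_k$ in which each step from $y_{k-1}$ to $y_k$ carries a label $i_k\in\{1,2\}$. Label 1 (an \emph{up-step}) requires $y_k\ge y_{k-1}$, and label 2 (a \emph{down-step}) requires $y_k\le y_{k-1}$. The size of the step is $d_k=|y_k-y_{k-1}|$. For a closed walk with $n_i$ steps of label $i$ let
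\[
U=\sum_k\Big\{A_{i_k}d_k^3+\frac C2|y_k^3-y_{k-1}^3|\Big\},\qquad L=\frac12\sum_kd_k .
\]
Let $\mathcal X$ be the closure of the set of vectors $n\sqrt{U/L^3}$ obtained from closed walks with $L>0$, and define
\[
\Gamma_0(c)=\min_{x\in\mathcal X}c^\top x .
\]

\begin{lemma}\label{reduce}
We have $\Gamma\le\Gamma_0$. Near every $\gamma$ with $\Gamma(\gamma)<\Gamma_0(\gamma)$, the function $\Gamma$ is a minimum over finitely many types of blocks.
\end{lemma}

\pf Let $z^0,\dots,z^m\in\mathbb R^2$ be points such that $z^k$ arises from $z^{k-1}$ by increasing coordinate $i_k$ by $d_k>0$. Then $y_k=z_1^k-z_2^k$ is a walk, and every walk with steps of positive size arises in this way. With $\alpha=\alpha_1+\alpha_2$, $\zeta=\det\Sigma/\alpha$ and $\tau_k=(\alpha_1z_1^k+\alpha_2z_2^k)/\alpha$ we have
\[
q_k(t):=Q(t\one-z^k)=\alpha(t-\tau_k)^2+\zeta y_k^2 .
\]
Let $t_k$ be the root of the increasing affine function $q_{k-1}-q_k$. Consider a step with label $i$, size $d$ and midpoint $\bar y$, and put $l=\tau_k-\tau_{k-1}=\alpha_id/\alpha$. With oriented integrals,
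\begin{align}
\int_{\tau_{k-1}}^{t_k}q_{k-1}\,dt+\int_{t_k}^{\tau_k}q_k\,dt
&=\frac{\alpha l^3}{12}+\zeta l\Big(\bar y^2+\frac{d^2}4\Big)-\frac{\zeta^2\bar y^2d^2}{\alpha l}\nonumber\\
&=A_id^3+B_i|y_k^3-y_{k-1}^3|,\label{edge}
\end{align}
where $B_i=\zeta(\alpha_i/\alpha-\zeta/\alpha_i)/3$. Here we used $|y_k^3-y_{k-1}^3|=3d\bar y^2+d^3/4$ and $\alpha_i^2/\alpha+\zeta=\sigma_i^2$. Since $\alpha_1\alpha_2-\det\Sigma=\alpha\beta$, we have $B_1+B_2=C$. In a closed walk the up-steps and the down-steps contribute equally to the variation of $y$, and also to that of $y^3$. For a closed walk the terms \eqref{edge} therefore sum to $U$, and $\tau_m-\tau_0=L$.

Now take a closed walk, delete steps of size zero, and repeat it $r$ times. The $t_k$ need not be increasing. Define
\[
z(t)=z^0+\sum_k1\{t>t_k\}(z^k-z^{k-1}).
\]
Because $\beta>0$, any two increments $z^k-z^{k-1}$ have a nonnegative inner product with respect to $Q$. Expanding the squares gives
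\[
Q(t\one-z(t))\le q_0(t)+\sum_k1\{t>t_k\}\big(q_k(t)-q_{k-1}(t)\big).
\]
Integrate over an interval of length $rL+O(1)$ that contains all $t_k$ and $\tau_k$. By \eqref{edge} the right side gives $rU+O(1)$. Since $z_i$ has at most $rn_i+1$ pieces, letting $r\to\infty$ proves $\Gamma\le\Gamma_0$.

Conversely, consider a block of type $n$ with successive values $z^0,\dots,z^m$, and write $E=E(n)$. Each jump point can be moved in both directions. Hence $q_{k-1}-q_k$ vanishes at the $k$th jump point and has nonnegative slope. This slope is $2\alpha_i$ times the height of the jump, so all jumps are positive and \eqref{edge} applies. By Lemma \ref{block} the numbers $y_0,y_m,\tau_0,1-\tau_m$ are $O(\sqrt E)$, with constants depending only on $\Sigma$. One more step closes the walk. The closed walk has at most $n_i$ steps of label $i$, and $U=E+O(E^{3/2})$, $L=1+O(\sqrt E)$. Thus
\[
c^\top n\sqrt{E(n)}\ge\Gamma_0(c)\big\{1-O\big(\sqrt{E(n)}\big)\big\}.
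\]
For types with $c^\top n\sqrt{E(n)}\le(1-\varepsilon)\Gamma_0(c)$ this bounds $E(n)$ from below, and hence $n$ from above, locally uniformly in $c$. Lemma \ref{block} and the continuity of $\Gamma$ and $\Gamma_0$ complete the proof. \eop

\begin{lemma}\label{range}
We have $\Gamma=\Gamma_0$ on $J$.
\end{lemma}

\pf By Lemma \ref{reduce} it suffices to show that no block attains $\Gamma(c)$ if $c_1/c_2\in J$. Put $\bar\mu=(27\Gamma^2(c)/4)^{1/3}$. By the inequality of arithmetic and geometric means, step functions with at most $n_i$ pieces on an interval of length $L$ satisfy
\begin{equation}\label{amgm}
\int Q(e)\,dt+c^\top n\ge\bar\mu L .
\end{equation}
A block attaining $\Gamma(c)$ can be rescaled to an interval $[0,L]$ on which equality holds. Extend it by $e(L+t)=-e(L-t)$. Then equality holds on $[0,2L]$ with $2n$ in place of $n$. Let $e^*=e(L-)$. If $e_1^*e_2^*>0$, then $Q(-e_1^*,e_2^*)<Q(e^*)$, and moving the jump of $z_1$ at $L$ slightly to the left contradicts \eqref{amgm}. So one coordinate is nonpositive, say $e_2^*\le0$.

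Let $[L-l,L]$ be the last piece of $z_2$ in the block, and let $\bar e$ be the mean of $e$ on it. Then $\bar e_2=-x$ with $x=|e_2^*|+l/2$. The value of $z_2$ on this piece is optimal, so $\sigma_2^2\bar e_2+\beta\bar e_1=0$. Jensen's inequality and \eqref{amgm} for $[0,L-l]$ give
\[
(\varrho^{-2}-1)\sigma_2^2x^2=Q(\bar e)\le\frac1l\int_{L-l}^LQ(e)\,dt\le\bar\mu .
\]
Add $|e_2^*|$ to $e_2$ on this piece and subtract it on the mirror image. This removes the jump of $z_2$ at $L$ and increases the integral by $2l\sigma_2^2|e_2^*|^2$. Hence \eqref{amgm} yields
\[
c_2\sigma_2\le2l\sigma_2^3|e_2^*|^2\le\frac{16}{27}\sigma_2^3x^3\le\frac{16}{27}\Big(\frac{\bar\mu}{\varrho^{-2}-1}\Big)^{3/2}.
\]
Moreover $\Gamma\le\Gamma_{\rm ind}$. To see this, take two equidistant grids with independent uniform shifts and use the midpoints of the cells as values; the product $e_1e_2$ then has mean zero. With $P=(c_1\sigma_1)^{2/3}+(c_2\sigma_2)^{2/3}$ it follows that $\bar\mu^{3/2}\le\frac34P^{3/2}$, and so
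\[
(\varrho^{-2}-1)(c_2\sigma_2)^{2/3}\le(4/9)^{2/3}P<\tfrac35P .
\]
This is impossible if $c_1/c_2\in J$. \eop

\subsection{Optimal walks}

Fix $c$ and put $\mu=(27\Gamma_0^2(c)/4)^{1/3}$. The \emph{action} of a step from $y$ to $y'$ with label $i$ and size $d$ is
\[
H_i(y,y')=c_i+A_id^3+\frac12\int_{\min(y,y')}^{\max(y,y')}(3Cx^2-\mu)\,dx .
\]
The action of a walk is the sum over its steps. For a closed walk it equals
\begin{equation}\label{action}
U+c^\top n-\mu L\ \ge\ \big(27U(c^\top n)^2/4\big)^{1/3}-\mu L\ \ge\ 0 .
\end{equation}
Take closed walks with $c^\top n\sqrt{U/L^3}\to\Gamma_0(c)$ and rescale them so that $2U=c^\top n$. Then their action per step tends to zero. We call such a sequence \emph{minimizing}.

Let $X=[-K,K]$ with $3CK^2\ge\mu$. Projecting a walk onto $X$ keeps its labels admissible and does not increase its action. So we may work with walks in $X$.

\begin{lemma}\label{bellman}
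There is a Lipschitz function $v$ on $X$ such that
\begin{equation}\label{bell}
v(y)=\min\{H_i(y,y')+v(y')\},
\end{equation}
where the minimum is over all steps in $X$ that start at $y$. For fixed $K$, the supremum norm and the Lipschitz constant of $v$ are bounded locally uniformly in $c$.
\end{lemma}

\pf Let $v_m(y)$ be the infimum of the actions of walks in $X$ that start at $y$ and have at least $m$ steps. Let $\bar H$ bound the absolute action of a step in $X$. Any walk can be closed by one step, so $v_m\ge-\bar H$ by \eqref{action}. Averaging over periodically repeated members of a minimizing sequence shows that some walk with $m$ steps has action at most $1$. Hence $v_m\le\bar H+1$.

Let a walk start at $\tilde y$, and let $y>\tilde y$. Replace by $y$ its starting point and all subsequent points that lie below $y$ and are reached by up-steps only. This gives a walk from $y$ with the same labels, and the action grows by at most a constant times $y-\tilde y$. The case $y<\tilde y$ is symmetric. So the $v_m$ are uniformly Lipschitz and increase uniformly to a limit $v$. Now let $m\to\infty$ in $v_{m+1}(y)=\min\{H_i(y,y')+v_m(y')\}$. \eop

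Let $v$ be any Lipschitz solution of \eqref{bell}. The \emph{slack} of a step is $H_i(y,y')+v(y')-v(y)\ge0$. A step is \emph{tight} if its slack is zero, and a walk is tight if all its steps are. Every point of $X$ starts an infinite tight walk. Since $c_i>0$ and $v$ is Lipschitz, tight steps have size at least some $d_0>0$. Consequently the number of steps in a monotone run of a tight walk is bounded.

A finite tight walk has minimal action among all walks in $\mathbb R$ with the same end points. At a turning point $y$ of a walk we define the \emph{amplitude} $w$ to be $y$ at a maximum and $-y$ at a minimum. Tight walks have three properties:
\begin{enumerate}
\item[(T1)] Consecutive steps with the same label have the same size.
\item[(T2)] If an up-step of size $d_1$ and a down-step of size $d_2$ meet at a turning point of amplitude $w$, then $A_1d_1^2+A_2d_2^2+Cw^2=\mu/3$.
\item[(T3)] In the same situation $2w\le d_1+d_2$.
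\end{enumerate}
The first two follow by varying the point between the two steps. For (T3), taking the two steps in the opposite order changes the action by $3Cd_1d_2(d_1+d_2-2w)$.

The next lemma contains the threshold property on which the rest of the argument depends.

\begin{lemma}\label{order}
\begin{enumerate}
\item[(i)] Only one tight step starts at the end point of a tight step.
\item[(ii)] If a tight up-step starts at $y$ and a tight down-step starts at $\tilde y$, then $y\le\tilde y$.
\item[(iii)] If two tight steps with the same label start at $y<\tilde y$, their end points satisfy $y'\le\tilde y'$.
\end{enumerate}
\end{lemma}

\pf Suppose that a tight up-step of size $d_1$ and a tight down-step of size $d_2$ start at the same point $y$. We claim that
\begin{equation}\label{fork}
A_1d_1^2+A_2d_2^2+Cy^2<\mu/3 .
\end{equation}
Assume the contrary, and by symmetry that $y\ge0$. Continue the up-step by tight steps to its first maximum. It has amplitude $w\ge y+d_1$ and is followed by a down-step of size $d_2'$. By (T1) and (T2) we have $d_2'<d_2$, and (T3) gives
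\[
d_2>d_2'\ge2y+d_1 .
\]
Now continue the down-step from $y$ to its first minimum. It has amplitude $\tilde w\ge d_2-y>y$ and is followed by an up-step of size $d_1'$. By (T1) and (T2) we have $d_1'<d_1$, and (T3) gives
\[
d_2\le2y+d_1'<2y+d_1 .
\]
This contradiction proves \eqref{fork}.

At the end point of a tight step, (T1) and (T2) determine the size of a tight continuation with either label. If both existed, we would have equality in \eqref{fork}. This proves (i).

Suppose that (ii) fails. Every point starts a tight step, so repeated bisection gives pairs $x<\tilde x$, converging to a common limit $y$, with a tight down-step from $x$ and a tight up-step from $\tilde x$. Exchanging the end points of these two steps cannot decrease the sum of their actions. Divide the change by $\tilde x-x$ and pass to a convergent subsequence. We obtain two tight steps from $y$ with $3A_1d_1^2+3A_2d_2^2+3Cy^2-\mu\ge0$, contrary to \eqref{fork}.

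If (iii) fails, exchanging the end points leaves the sum of the two integrals unchanged and strictly decreases the sum of the cubes. This contradicts tightness. \eop

The \emph{reversal} of a walk $(y_k)$ is $(-y_{-k})$. Reversal preserves the label and the action of each step. Let $\Omega(v)$ be the set of doubly infinite tight walks whose reversals are also tight. It is compact in the product topology and invariant under shifts and reversal. It is also nonempty. Indeed, the partial actions of an infinite tight walk are bounded, so the slacks of its reversed steps are summable, and every limit of its shifts lies in $\Omega(v)$. A \emph{word} is a finite string of consecutive labels of a walk in $\Omega(v)$.

\begin{lemma}\label{words}
\begin{enumerate}
\item[(i)] The numbers of up-steps in two words of equal length differ by at most one, and there are at most $k+1$ words of length $k$. For some $\omega\in(0,1)$, the number of up-steps in every word of length $k$ is within $1$ of $k\omega$.
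\item[(ii)] There are $B<\infty$ and $\vartheta\in(0,1)$ such that $|y_0-\tilde y_0|\le B\vartheta^k$ whenever two walks in $\Omega(v)$ have the same $k$ labels before and the same $k$ labels after position $0$.
\end{enumerate}
\end{lemma}

\pf Consider points $y,\tilde y$ of walks in $\Omega(v)$. Lemma \ref{order}(i),(ii) and reversal give two rules:
\begin{itemize}
\item if an up-step starts at $y$ and a down-step starts at $\tilde y$, then $y<\tilde y$;
\item if an up-step ends at $y$ and a down-step ends at $\tilde y$, then $y>\tilde y$.
\end{itemize}
Suppose that $1V1$ and $2V2$ are both words. At the beginning of $V$ the first walk lies above the second. By Lemma \ref{order}(i),(iii) it cannot pass below the second during $V$. This contradicts the first rule at the end of $V$.

A set of binary words that is closed under taking subwords of consecutive letters, and contains no such pair, is balanced and has at most $k+1$ words of length $k$ (Lothaire, 2002, Propositions 2.1.2 and 2.1.3). Here balanced means the first property in (i). The minimal number of up-steps in a word of length $k$ is superadditive in $k$, and the maximal number is subadditive. This gives $\omega$, and $0<\omega<1$ because the runs are bounded.

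For (ii), consider a turning point of amplitude $w$. In the walk or its reversal, an up-step starts at $-w$ and a down-step starts at $w$. So $w>0$, and by compactness all amplitudes in $\Omega(v)$ are at least some $w_0>0$.

Let $\delta_j$ be the difference of the two walks at their $j$th common turning position. Let the run from turning position $j$ to $j+1$ have $m_j$ steps with label $i$, of sizes $d$ and $\tilde d$ in the two walks, and put $\lambda_j=A_i(d+\tilde d)/m_j$. Subtracting (T2) for the two walks gives
\[
\big\{\lambda_{j-1}+\lambda_j+C(w_j+\tilde w_j)\big\}\delta_j=\lambda_{j-1}\delta_{j-1}+\lambda_j\delta_{j+1}.
\]
The $\lambda_j$ are positive and bounded. Hence $|\delta_j|\le\vartheta_0\max(|\delta_{j-1}|,|\delta_{j+1}|)$ for a fixed $\vartheta_0<1$. The number of common turning positions on either side of $0$ grows linearly in $k$. By (T1), $y_0-\tilde y_0$ is a convex combination of two consecutive $\delta_j$. Iterating the inequality proves (ii). \eop

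\subsection{The devil's staircase}

Define $R_0$ from $\Gamma_0$ as in \eqref{R}. It is nondecreasing.

\begin{theorem}\label{devil}
The function $R_0$ is continuous. Each of its rational values is taken on an interval of positive length. The set on which it is irrational has Hausdorff dimension zero.
\end{theorem}

\pf Throughout, $c=(\gamma,1)^\top$.

\emph{Step 1: continuity.} Let $x\in\mathcal X$ minimize $c^\top x$, and take a minimizing sequence of closed walks belonging to $x$, projected onto $X$ and repeated periodically. The slacks over one period sum to the action, and so do those of the reversal. Thus both average slacks tend to zero. By compactness, for each fixed $k$ the proportion of positions at which the next $k$ labels form a word tends to one. Lemma \ref{words}(i) now gives $x_1/(x_1+x_2)=\omega$.

Together with $c^\top x=\Gamma_0(c)$ this determines $x$. A unique minimizer is the gradient of $\Gamma_0$ at $c$. So the concave function $\Gamma_0$ is differentiable everywhere, hence continuously differentiable, and $R_0=(1-\omega)/\omega$ is continuous. In particular $\omega=\omega(\gamma)$ does not depend on $v$.

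\emph{Step 2: plateaus.} Let $\omega(\gamma)=r/s$ in lowest terms, so that $s\ge2$. For a walk in $\Omega(v)$ let $m_j$ be the number of up-steps among the steps $j+1,\dots,j+s$. By Lemma \ref{words}(i), $m_j-r$ does not take both signs, and its partial sums along each residue class modulo $s$ are bounded. So $m_j=r$ for all but finitely many $j$, and the labels are eventually $s$-periodic in both directions. By Lemma \ref{words}(ii), the limits of the shifts of the walk in either direction are $s$-periodic walks.

One period of such a walk has action zero. The walk therefore belongs to $\Omega(\tilde v)$ for every Lipschitz solution $\tilde v$ of \eqref{bell}. It contains $s$ different words of length $s$, because $r$ and $s$ are coprime. Since $s+1<2s$, any two such walks share a word of length $s$. By Lemma \ref{words}(ii) they agree up to a shift.

Along a walk in $\Omega(v)$ the increments of $\tilde v-v$ are the slacks with respect to $\tilde v$, so $\tilde v-v$ is nondecreasing. It is constant on the unique periodic walk, and hence has the same limit in both directions. All these slacks therefore vanish. The same holds for the reversal. Thus $\Omega(v)=\Omega$ does not depend on $v$.

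Suppose that the monotone function $\omega$ takes the value $r/s$ only at $\gamma$. For $\gamma'$ on one side of $\gamma$ there is then a word of length $s$ with at least $r+1$ up-steps. For $\gamma'$ on the other side there is one with at most $r-1$. Shift the corresponding walks so that these words start at position $0$, and let $\gamma'\to\gamma$ with a fixed large $K$. By Lemma \ref{bellman} and the Arzel\`a--Ascoli theorem, the solutions and the walks converge along subsequences. Both limit walks lie in $\Omega$. This contradicts Lemma \ref{words}(i).

\emph{Step 3: the irrational set.} Fix $\gamma$ and a walk in $\Omega(v)$. There are at most $2k+1$ words of length $2k$. So there are positions $j<j'\le j+2k+1$ with the same $k$ preceding and $k$ following labels, and $|y_j-y_{j'}|\le B\vartheta^k$. For large $k$, replacing $y_{j'}$ by $y_j$ gives a closed walk with at most $2k+1$ steps, with $L\ge d_0/4$ and with action $O(\vartheta^k)$. By \eqref{action} its vector $x^{(k)}\in\mathcal X$ satisfies
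\begin{equation}\label{line}
\gamma x_1^{(k)}+x_2^{(k)}\le\Gamma_0(\gamma)+O(\vartheta^k),\qquad
\gamma'x_1^{(k)}+x_2^{(k)}\ge\Gamma_0(\gamma')\quad\text{for all }\gamma'>0 .
\end{equation}
Suppose that for some $\delta\in(0,1]$
\begin{equation}\label{holder}
\Gamma_0'(\gamma-\varepsilon)-\Gamma_0'(\gamma+\varepsilon)=O(\varepsilon^\delta)\qquad(\varepsilon\downarrow0).
\end{equation}
Taking $\gamma'=\gamma\pm\vartheta^{k/2}$ in \eqref{line} shows that $x^{(k)}$ is within $O(\vartheta^{k\delta/2})$ of the gradient of $\Gamma_0$. So the fractions $x_1^{(k)}/(x_1^{(k)}+x_2^{(k)})$, whose denominators are at most $2k+1$, converge exponentially fast to $\omega$. Two consecutive fractions are either equal or at least $(2k+3)^{-2}$ apart. They are therefore eventually constant, and $\omega$ is rational.

For a finite measure $m$ on $\mathbb R$, the set of $\gamma$ with $\limsup_{\varepsilon\downarrow0}\varepsilon^{-\delta}m([\gamma-\varepsilon,\gamma+\varepsilon])=\infty$ has $\delta$-dimensional Hausdorff measure zero (Falconer, 2003, Proposition 4.9). Apply this to $-d\Gamma_0'$ on compact intervals. If $\omega(\gamma)$ is irrational, \eqref{holder} fails for every $\delta$, so these $\gamma$ form a set of dimension zero. \eop

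\noindent\textbf{Proof of Theorem \ref{main}(a),(c) for $\varrho<0$.} Part (c) follows from Lemma \ref{range} and Theorem \ref{devil}. For (a), call $\gamma$ exceptional if $R$ is not a rational constant near $\gamma$. The exceptional set is closed. By Lemma \ref{reduce} it has only countably many points in $\{\Gamma<\Gamma_0\}$. On the interior of a rational plateau of $R_0$ the function $\Gamma_0$ is affine. Since $\Gamma\le\Gamma_0$ and $\Gamma$ is concave, the points of this open interval with $\Gamma=\Gamma_0$ form an interval, and only its end points can be exceptional. The complement of the interiors of all rational plateaus has dimension zero by Theorem \ref{devil}. \eop

\section{Asymptotically optimal designs}

\subsection{From the limiting problem to the design problem}

For an interval $I\subset[a,b]$ and functions $g_1,g_2$ with values in a Euclidean space, let
\[
\cE_I(g)=\min_s\int_I\sum_{i,j}\Sigma_{ij}(g_i-s_i)^\top(g_j-s_j)\,du ,
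\]
where $s_i$ ranges over the step functions with jumps in $T_i$. We write $\cE=\cE_{[a,b]}$. For a partition of $[a,b]$ we have $\cE\ge\sum_I\cE_I$, with equality if all end points belong to $T_1\cap T_2$.

The random vector $\int_a^b\dot F\Sigma^{-1}d\eta+F(a)\Sigma^{-1}\eta(a)/a$ has covariance $M$, and its covariance with $\eta_i(t)$ is $F_i(t)$. Its projection onto the errors at the design points therefore has covariance $M(T)$. The variance of the residual gives
\[
x^\top(M-M(T))x=\cE(\Sigma^{-1}\dot F^\top x).
\]
With $V=M-M(T)$ we have $M(T)^{-1}=M^{-1}+M^{-1}VM^{-1}+M^{-1}VM(T)^{-1}VM^{-1}$. Hence, for $g^t=\Sigma^{-1}\dot F^\top M^{-1}D(t)$,
\begin{equation}\label{first}
h_T(t)-h(t)\ge\cE(g^t).
\end{equation}
If the gaps in $T_1$ and $T_2$ are $O(1/N)$, then $V=O(N^{-2})$ and the two sides of \eqref{first} differ by $O(N^{-4})$, uniformly in $t$. By convexity of the norm,
\begin{equation}\label{norm}
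\Delta(T)\ge\max_{\nu\in\mathcal N}\int\cE(g^t)\,\nu(dt).
\end{equation}
For gaps of order $O(1/N)$ equality holds up to $o(N^{-2})$. This is the directional derivative of the norm; the expansion is uniform because $N^2(h_T-h)$ stays bounded in a space of finite dimension.

Next let $\ell_\phi(u)=(u\phi_1,u\phi_2)$, and suppose that $|\dot g_i-\lambda\phi_i|\le\varepsilon|\phi_i|$ on $I$ for $i=1,2$ and some real $\lambda$. Then
\begin{equation}\label{local}
\big|\cE_I^{1/2}(g)-|\lambda|\,\cE_I^{1/2}(\ell_\phi)\big|\le\varepsilon\Big(\frac{1+|\varrho|}{1-|\varrho|}\Big)^{1/2}\cE_I^{1/2}(\ell_\phi).
\end{equation}
Indeed, $\cE_I^{1/2}$ is a seminorm, and $\cE_I$ lies between $1-|\varrho|$ and $1+|\varrho|$ times its value for $\varrho=0$. For $\varrho=0$ a piece of length $l$ contributes $\sigma_i^2(2l)^{-1}\iint|g_i(u)-g_i(u')|^2du\,du'$, so in that case $\cE_I(g-\lambda\ell_\phi)\le\varepsilon^2\cE_I(\ell_\phi)$.

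\medskip
\noindent\textbf{Proof of the limits in Theorem \ref{main}.} Under \eqref{same} we have $g^t(u)=(1,-1)^\top\dot f^\top(u)M_0^{-1}f(t)$. Take $\phi=(1,-1)$ and a sufficiently fine partition into intervals $I$ with left end points $u_I$. By \eqref{local},
\[
\cE_I(g^t)=\big\{(\ddot f^\top(u_I)M_0^{-1}f(t))^2+O(\varepsilon)\big\}\,\cE_I(\ell_\phi),
\]
uniformly in $t$ and $T$. If $T_i$ cuts $I$ into $n_{I,i}$ pieces, then $\cE_I(\ell_\phi)\ge|I|^3\Gamma^2(c)/(c^\top n_I)^2$. So \eqref{norm} and H\"older's inequality give, for every $\nu\in\mathcal N$,
\[
\Delta(T)\ge\Gamma^2(c)\,\frac{\big\{\sum_I|I|\,(w_\nu(u_I)-O(\varepsilon))_+^{1/3}\big\}^3}{\{c_1|T_1|+c_2|T_2|+O(1)\}^2}.
\]
Refining the partition, we see that every sequence with $\Delta(T)\to0$ satisfies
\begin{equation}\label{lower}
\liminf\,(c_1'|T_1|+c_2'|T_2|)\sqrt{\Delta(T)}\ge\kappa^{3/2}\Gamma(c')\qquad\text{for all positive }c' .
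\end{equation}

For the upper bound choose a positive continuous probability density $\pi$ and an $n$ that nearly attains $\Gamma(c)$. Divide each $I$ into $\lfloor(N-c_1-c_2)\int_I\pi\,du/c^\top n\rfloor$ equal parts. Observe both groups at the end points of the parts, and inside each part use the rescaled jump points of a minimizer for $E(n)$. These designs respect the budget and have gaps of order $O(1/N)$. Letting first $N\to\infty$ and then refining the partition and the choice of $n$ gives
\[
\limsup N^2\Delta_N\le\Gamma^2(c)\inf_\pi\max_{\nu\in\mathcal N}\int_a^b\frac{w_\nu}{\pi^2}\,du .
\]
The integral is convex in $\pi$, and affine and weakly continuous in $\nu$ on a compact convex set. By the minimax theorem of Fan (1953) the infimum and the maximum may be exchanged. H\"older's inequality then shows that the right side equals $\Gamma^2(c)\kappa^3$.

Finally, consider an asymptotically optimal sequence and a limit point $x$ of the bounded vectors $(|T_1|,|T_2|)^\top\sqrt{\Delta(T)/\kappa^3}$. Then $c^\top x\le\Gamma(c)$, while $c'^\top x\ge\Gamma(c')$ for all $c'$ by \eqref{lower}. So $x$ is a supergradient of $\Gamma$ at $c$. If $R$ is continuous at $\gamma$, then $\Gamma$ is differentiable at $c$ and $x_2/x_1=R(\gamma)$. \eop

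\subsection{General regression functions}

In the general model \eqref{model} the best local allocation changes with time. Suppose that $\mathcal N=\{\nu\}$, that is, $p<\infty$ or $h$ has a unique maximizer. Put $W=\int DD^\top d\nu$. Let $g_1^\top,g_2^\top$ be the rows of $\Sigma^{-1}\dot F^\top M^{-1}W^{1/2}$, and let $\phi_i=\dot g_i$.

\begin{theorem}\label{general}
Let $\varrho\ne0$ and $\mathcal N=\{\nu\}$, and assume that $\phi_1$ and $\phi_2$ are nonzero almost everywhere. For almost every cost ratio there are densities $\pi_1,\pi_2$ such that every asymptotically optimal sequence satisfies
\[
\frac1N\sum_{t\in T_i}\delta_t\longrightarrow\pi_i(u)\,du\quad\text{weakly},\qquad i=1,2 .
\]
The ratio $\pi_2(u)/\pi_1(u)$ is rational at almost every $u$ at which $\phi_1(u)$ and $\phi_2(u)$ are parallel or $\varrho\,\phi_1^\top(u)\phi_2(u)<0$. In particular, for $p=\infty$ it is rational almost everywhere.
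\end{theorem}

\pf Define $\Gamma_u$ as in \eqref{Gamma}, with vector valued step functions, errors $e_i(t)=t\phi_i(u)-z_i(t)$ and integrand $\sum\Sigma_{ij}e_i^\top e_j$. It is bounded in $u$, and by \eqref{local} it is continuous wherever $\phi_1$ and $\phi_2$ are nonzero. For a continuous positive cost function $c'(u)$ put
\[
G(c')=\Big(\int_a^b\Gamma_u^{2/3}(c'(u))\,du\Big)^{3/2}.
\]
The right side of \eqref{norm} equals $\cE(g)$. For a fine partition, \eqref{local} applies with $\lambda=1$ and $\phi=\phi(u_I)$, except on intervals of arbitrarily small total length. We omit these intervals in the lower bound and give them equidistant points with spacing of order $1/N$ in the upper bound. The argument of Section 4.1, with $\pi\propto\Gamma_u^{2/3}(c)$ and a separate $n$ for each remaining interval, then gives $N\sqrt{\Delta_N}\to G(c)$. It also shows that every weak limit point $(m_1,m_2)$ of the measures $\sqrt{\Delta(T)}\sum_{t\in T_i}\delta_t$ satisfies
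\[
\int c_1'\,dm_1+\int c_2'\,dm_2\ge G(c'),
\]
with equality at the constant function $c$.

By concavity and Fubini's theorem, for almost every cost ratio $\Gamma_u$ is differentiable at $c$ for almost all $u$. Monotonicity and homogeneity bound its difference quotients, so we may differentiate $G$ under the integral. Thus $m_i$ has density $G^{1/3}(c)\Gamma_u^{-1/3}(c)\,\partial\Gamma_u(c)/\partial c_i$. This proves the convergence, and $\pi_2/\pi_1$ is the ratio \eqref{R} computed from $\Gamma_u$.

Fix $u$. If $\phi_i=\lambda_i\phi_0$ for a unit vector $\phi_0$, then $\Gamma_u$ is the function \eqref{Gamma} with parameters $\sigma_1|\lambda_1|$, $\sigma_2|\lambda_2|$ and $-\varrho\,\mathrm{sign}(\lambda_1\lambda_2)$. So Theorem \ref{main}(a) applies.

If $\varrho\phi_1^\top\phi_2<0$, we use Lemma \ref{block}, whose proof is unchanged for vectors. For a block, the sum of the jumps of $z_2$ is $S=\phi_2+O(\sqrt{E(n)})$. Shifting the values of $z_2$ by $\xi S$ and its jump points by $\xi$ gives, as in \eqref{hess},
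\[
\sigma_2^2|S|^2\le(\sigma_2^2\phi_2+\varrho\sigma_1\sigma_2\phi_1)^\top S .
\]
This fails for $S$ near $\phi_2$. So $E(n)$ is bounded away from zero on the types of blocks, and the ratio is a rational step function as in Theorem \ref{pos}.

In both cases the ratio is rational for almost all costs, and Fubini's theorem gives the assertion. For $p=\infty$ the matrix $W$ has rank one, so $\phi_1$ and $\phi_2$ are parallel everywhere. \eop

For $p<\infty$ we do not know whether the ratio is also rational where $\phi_1,\phi_2$ are not parallel and $\varrho\phi_1^\top\phi_2\ge0$. This case does not occur under \eqref{same}.

\section{Examples}

In both examples $\sigma_1=\sigma_2=1$ and the assumptions of Theorem \ref{main} hold. Independent groups would give $R(\gamma)=\gamma^{1/3}$.

\begin{example}{\rm
Let $\varrho=0.7$, the largest correlation in the simulations of Schorning and Dette (2021). By Theorem \ref{pos} every block has $12E(n)\ge0.2499$. If $n_1,n_2\ge2$, then $12E(n)\le12E(1,1)/4=0.15$. So only the types $(1,m)$ and $(m,1)$ occur. From $Q(e)=(1-\varrho^2)e_1^2+(e_2-\varrho e_1)^2$ we obtain
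\[
\sqrt{12}\,\Gamma(\gamma)=\min_{m\ge1}\,(\gamma+m)\sqrt{0.51+0.09/m^2},\qquad\gamma\ge1 .
\]
The first two breakpoints are approximately $15.26$ and $81.7$. Common time points are therefore asymptotically optimal even if an observation in one group costs fifteen times as much as in the other. At the first breakpoint the optimal ratio jumps from $1$ to $2$, and at the second from $2$ to $3$.
}\end{example}

\begin{example}\label{exneg}{\rm
Let $\varrho=-1/2$. Then $J=(1/8,8)$ and $A_1=A_2=C=1/18$. By symmetry $R(1)=1$. Step 2 in the proof of Theorem \ref{devil} shows that a closed walk with two steps is optimal at $\gamma=1$. The best one is $-\frac12,\frac12,-\frac12$, which gives $\Gamma_0(1)=2/\sqrt8$. The walk $-\frac12,\frac12,0,-\frac12$ gives $\Gamma_0(8)\le10/\sqrt{12}$. The tangent to $\Gamma_0$ at $8$ lies above $\Gamma_0$, so
\[
\frac{8+R_0(8)}{1+R_0(8)}\le\frac{\Gamma_0(8)}{\Gamma_0(1)}<4.09 .
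\]
Hence $R_0(8)>5/4$, and by symmetry $R_0(1/8)<4/5$. Every number in $[4/5,5/4]$ is therefore the optimal ratio of the sample sizes for some cost ratio. Each rational number in this interval is optimal for an interval of cost ratios, while all irrational numbers together account for a set of Hausdorff dimension zero.
}\end{example}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aubry, S. (1983). Exact models with a complete devil's staircase. \emph{J. Phys. C} 16, 2497--2508.

Bak, P. and Bruinsma, R. (1982). One-dimensional Ising model and the complete devil's staircase. \emph{Phys. Rev. Lett.} 49, 249--251.

Bousch, T. (2000). Le poisson n'a pas d'ar\^etes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 489--508.

Chen, Z., Fan, J. and Wang, K. (2026). When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling. arXiv:2607.06832.

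Chou, W. and Griffiths, R. B. (1986). Ground states of one-dimensional systems using effective potentials. \emph{Phys. Rev. B} 34, 6219--6234.

Dance, C. R. and Silander, T. (2019). Optimal policies for observing time series and related restless bandit problems. \emph{J. Mach. Learn. Res.} 20; arXiv:1703.10010.

Dette, H., Konstantinou, M. and Zhigljavsky, A. (2017). A new approach to optimal designs for correlated observations. \emph{Ann. Statist.} 45, 1579--1608.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. \emph{Ann. Statist.} 44, 113--152.

Dette, H. and Schorning, K. (2016). Optimal designs for comparing curves. \emph{Ann. Statist.} 44, 1103--1130.

Dette, H., Schorning, K. and Konstantinou, M. (2017). Optimal designs for comparing regression models with correlated observations. \emph{Comput. Statist. Data Anal.} 113, 273--286.

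Falconer, K. (2003). \emph{Fractal Geometry}, 2nd ed. Wiley.

Fan, K. (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39, 42--47.

Li, J. and Zimmerman, D. L. (2015). Model-based sampling design for multivariate geostatistics. \emph{Technometrics} 57, 75--86.

Lothaire, M. (2002). \emph{Algebraic Combinatorics on Words}. Cambridge University Press.

Mather, J. N. (1990). Differentiability of the minimal average action as a function of the rotation number. \emph{Bol. Soc. Brasil. Mat.} 21, 59--70.

Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM.

Ritter, K. (1996). Asymptotic optimality of regular sequence designs. \emph{Ann. Statist.} 24, 2081--2096.

Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 66--89.

Sacks, J. and Ylvisaker, D. (1968). Designs for regression problems with correlated errors: many parameters. \emph{Ann. Math. Statist.} 39, 49--69.

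Schorning, K. and Dette, H. (2021). Optimal designs for comparing regression curves -- dependence within and between groups. arXiv:2101.05654.

Shi, T. and Xue, J. (2026). On Aubry's completeness conjecture. arXiv:2605.00305.

}

\end{document}
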